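# THE 1+√2 LAW: SHARP LIMITS FOR ANYTIME-VALID DETECTION OF PREDICTABLE SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The e-HC paper states that its sequential test rejects with probability one when a predictable cumulative signal $S(T)$ grows faster than $\log T$. We determine how far any test can weaken this condition. For p-values with nonincreasing conditional densities, a single anytime-valid test rejects almost surely whenever
$$\limsup_{T\to\infty}\frac{S(T)}{\sqrt{\log T\,\log\log\log T}}>1+\sqrt2,$$
and no test achieves a smaller constant. The excess over the classical constant $\sqrt2$ is caused by signals that react to past data.

For mixtures with a fixed nonincreasing, square-integrable signal density, we obtain two further sharp limits. The first is the longest run of signals that can be hidden, assuming a positive density. The second is the detection boundary for $K^{1-\beta}$ bursts, $1/2<\beta\le1$, among $K$ blocks of length much larger than $\log K$. This boundary is the line $(1+\sqrt2)^2(\beta-1/2)$. For tests that ignore the order within blocks, such as Higher Criticism on block sums, the best boundary is the strictly larger $8(\beta-1/2)$.

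## 1 INTRODUCTION

The theory of rare and weak signals usually fixes the signals before any noise is drawn. In a data stream, however, the source may react to what has already been recorded. Someone inserting fraudulent transactions, for example, can pause when the audit statistics look suspicious.

The e-HC paper [1] is phrased in a way that allows this. Its power theorem involves a sum $S(T)$ of *conditional* means and requires $\log T=o(S(T))$. We ask how much predictable signal is really needed.

The answer differs from the classical one. Suppose a source has $K$ opportunities to emit a burst, each observed in standard Gaussian noise. A test can forbid any observed rise above $\sqrt{2\log K}$. By summing all the data, it can also forbid many more than $\sqrt K$ attempted bursts. The most negative noise among $\sqrt K$ attempts is about $-\sqrt{\log K}$. This suggests that a hidden burst has size at most $(\sqrt2+1)\sqrt{\log K}$. We prove this, and we show that a source attains the bound by abandoning every attempt that the noise fails to conceal.

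Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 constructs the tests and the hard alternatives. Section 5 states the sharp limits, and Section 6 compares them with Higher Criticism. The longer proofs are in the Appendix. None relies on a result of [1].

## 2 PROBLEM FORMULATION

**Hypotheses.** Under the null law $P$, the p-values $p_1,p_2,\dots$ are independent and uniform on $(0,1)$. Let $\mathcal F_t=\sigma(p_1,\dots,p_t)$. An *alternative* is a law $Q$ with a filtration $\mathcal G_t\supseteq\mathcal F_t$ such that, given $\mathcal G_{t-1}$, the p-value $p_t$ has a nonincreasing density $f_t$. This includes Gaussian mixtures with any predictable sparsity and any predictable nonnegative mean shift.

A *signal density* is a nonincreasing density $f$ on $(0,1)$ with
$$\kappa^2:=\int_0^1(f-1)^2\in(0,\infty).$$
A Gaussian shift $\mu>0$ has $\kappa^2=e^{\mu^2}-1$. An alternative is an *$f$-mixture* if
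$$f_t=1-\epsilon_t+\epsilon_tf$$
with $\mathcal G_{t-1}$-measurable rates $\epsilon_t\in[0,1]$. It is *nonrandomized* if $\mathcal G_t=\mathcal F_t$. Densities and distances between $Q$ and $P$ always refer to the law of the p-values.

**Predictable signal.** A *score* is a bounded nonincreasing function $h$ with $\int h=0$ and $\int h^2=1$. Write $B=\|h\|_\infty$ and $d_t=d_t(h)=\mathbb E_Q[h(p_t)\mid\mathcal G_{t-1}]$. The functions $f_t$, $h$ and $2Bh-h^2$ are all nonincreasing, so Chebyshev's integral inequality gives
$$0\le d_t\le B,\qquad \mathbb E_Q[h(p_t)^2\mid\mathcal G_{t-1}]\le1+2Bd_t.\tag{1}$$
The Higher Criticism score at threshold $u$ is $h_u(p)=(\mathbb 1\{p\le u\}-u)/\sqrt{u(1-u)}$.

Fix deterministic weights $0<b_t\le1$ with $V_T=\sum_{t\le T}b_t^2\to\infty$, and put
$$S_T(h)=\sum_{t\le T}b_td_t(h),\qquad \phi_T=\sqrt{V_T\log\log V_T}.$$
The quantity $S(T)$ of [1] is $S_T(h_u)$ with $b_t=t^{-1/2}$ and $\mathcal G_t=\mathcal F_t$. In that case $\phi_T\sim\sqrt{\log T\log\log\log T}$.

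**Objective.** A *level-$\alpha$ test*, $0<\alpha<1$, is an $(\mathcal F_t)$-stopping time $\tau$ with $P(\tau<\infty)\le\alpha$. The amount of signal is random, so we ask how large it can be on the event that the test does not reject. Countably many tests are *combined* by giving them levels that sum to $\alpha$ and stopping at the first rejection.

## 3 RELATED WORK

**Higher Criticism and bursts.** Ingster [15] found the detection boundary for sparse normal means, and Donoho and Jin [10] showed that Higher Criticism attains it. It equals $\beta-1/2$ for $1/2<\beta\le3/4$ and $(1-\sqrt{1-\beta})^2$ for larger $\beta$. Kou and Walther [16] obtained the same curve, rescaled, for signals arranged in blocks. The case of one block is the scan threshold of [3]. Anytime-valid tests for sparse anomalies across many streams appear in [18]. In these works the signals are placed independently of the noise.

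**Sequential testing.** Iterated-logarithm limits for tests of power one go back to Farrell [11] and Darling and Robbins [8]. Recent work gives general stopping-time bounds for i.i.d. alternatives [2] and studies higher-order boundaries [4]. Such boundaries limit an observed sum. They leave open how much signal can coincide with negative noise.

**Hidden and adversarial signals.** Harris and Keane [13] detect a bias used at hidden renewal times. Bash, Goeckel and Towsley [5] hide a transmission in a secret time slot. Neither source reacts to the observations. Brandão et al. [7] show that adaptive choices from fixed convex classes do not change the optimal error exponent. Smirnov [19] studies an adversary who alters a sample after seeing it, whereas our source sees only the past.

**Techniques.** Our alarm is a form of Page's CUSUM [17]. Truncating a second moment is standard in sparse detection [15], and truncating along a barrier is familiar from branching processes [6]. Here the source performs the truncation itself, by stopping.

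**Our contributions.** To our knowledge, the following are new.

1. The sharp law of the iterated logarithm for undetected predictable signal, with constant $1+\sqrt2$.
2. The exact information quantity that governs the longest hidden run.
3. The sharp boundary for predictable bursts, both for all tests and for tests that ignore order within blocks.

## 4 CONSTRUCTION OF TESTS AND ALTERNATIVES

### 4.1 LINEAR TESTS

The first component limits the total amount of signal.

**Lemma 1.** *Let $h$ be a score, and let $\lambda_t\ge0$ be $\mathcal F_{t-1}$-measurable with $\sum_t\lambda_t^2\le1$. The linear test $\tau=\inf\{T:\sum_{t\le T}\lambda_th(p_t)\ge\alpha^{-1/2}\}$ has level $\alpha$. For every alternative and every $y>\alpha^{-1/2}$,*
$$Q\Big(\tau=\infty,\ \sum_t\lambda_td_t\ge y\Big)\le\frac{B^2}{(y-\alpha^{-1/2})^2}.$$
*In particular, $\sum_t\lambda_td_t<\infty$ almost surely on $\{\tau=\infty\}$.*

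*Proof.* The level follows from Kolmogorov's maximal inequality for martingales. The $Q$-martingale $\sum_{t\le T}\lambda_t(h(p_t)-d_t)$ converges, and its limit has second moment at most $B^2$. On the displayed event this limit is at most $\alpha^{-1/2}-y$. Apply Chebyshev's inequality. $\square$

### 4.2 ALARMS WITHIN A BLOCK

A *block* is a finite time interval $I$ with weights $c_t>0$ satisfying $\sum_{t\in I}c_t^2=1$. Put $\bar c=\max_t c_t$. Let $X_t$ and $A_t$ be the partial sums of $c_th(p_t)$ and $c_td_t$ within the block, both started at zero. Write $A_I$ for the final value of $A$. The *alarm at height $x$* occurs at
$$\zeta=\inf\{t\in I:X_t-\min_{i\le t}X_i\ge x+1\},$$
where the minimum includes the initial zero.

The next lemma says that a large signal either meets unusually negative noise or continues after an alarm.

**Lemma 2.** *Fix a score, and let $x\to\infty$ with $x\bar c\to0$. Then*
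$$P(\zeta<\infty)\le e^{-(1-o(1))x^2/2}.$$
*For every alternative there are a stopping time $\sigma\in I$ and an event $D$, called masking, with the following properties.*

1. *$\{A_I\ge1\}\in\mathcal G_\sigma$ and $Q(D\mid\mathcal G_\sigma)\le e^{-(1-o(1))x^2/4}\,\mathbb 1\{A_I\ge1\}$, uniformly in $Q$.*
2. *If $A_I\ge(1+1/\sqrt2)x+4$ and $D$ fails, then $\zeta<\infty$ and $A_I-A_\zeta\ge1$.*

### 4.3 ATTEMPTS THAT CAN BE ABANDONED

Fix a signal density $f$ and let $\gamma=(\sqrt2-1)^2/2$. If $f>0$, also define
$$\Lambda(\theta)=\log\int_0^1f^\theta,\qquad \Gamma=\max_{0\le\theta\le1}\frac{-\Lambda(\theta)}{2-\theta}.$$
The function $\Lambda$ is continuous, vanishes at $0$ and $1$, and is smooth and negative in between. Hence $\Gamma>0$, and a maximizer $\theta\in(0,1)$ satisfies
$$\Lambda(\theta)=-(2-\theta)\Gamma,\qquad\Lambda'(\theta)=\Gamma.\tag{2}$$

A *plan* on a block, indexed by $1,\dots,n$, consists of rates $\bar\epsilon_t$ and a barrier $g_t$, with $g_0=0$ and height $g=g_n$. We use two kinds.

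- **Weak plans:** $\kappa\bar\epsilon_t=ac_t$ and $g_t=\gamma a^2\sum_{i\le t}c_i^2$, where $a\to\infty$ and $a\bar c\to0$.
- **Full plans:** $\bar\epsilon_t=1$ and $g_t=\Gamma t$, where $f>0$ and $n\to\infty$.

Let $L_t=\prod_{i\le t}(1-\bar\epsilon_i+\bar\epsilon_if(p_i))$ and fix $\delta\in(0,1)$. An *attempt* uses the rates
$$\epsilon_t=\bar\epsilon_t\mathbb 1\{t\le\nu\},\qquad\nu=n\wedge\inf\{t:\log L_t>g_t+\delta g\}.$$
These rates are predictable, and the resulting density on the block is $L_\nu$. The plan is *completed* if $\nu=n$.

**Lemma 3.** *Along any sequence of weak plans or of full plans, eventually $\mathbb E_PL_\nu^2\le e^{3\delta g}$, and an attempt completes its plan with probability at least $e^{-(1+2\delta)g}$.*

Because the second moment is so small, the source can afford nearly $\sqrt K$ attempts.

**Lemma 4.** *Consider $K$ disjoint blocks carrying plans of one kind, whose conditions hold uniformly as $K\to\infty$. Suppose their common height is $g=(s+o(1))\log K$ with $0<s<1/2$, and let $0\le s'<1/2-s$. There are $f$-mixtures $Q_K$, with no signal outside these blocks, such that $\mathbb E_P(dQ_K/dP)^2\to1$ and at least $K^{s'}$ plans are completed with probability tending to one.*

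*Proof.* Choose $\delta>0$ with $4\delta<1/2-s-s'$. Make an attempt in each block independently with probability $\pi=K^{-1/2-2\delta}$, and put these coin flips in $\mathcal G_0$. The blocks are independent, each with density $1+\pi(L_\nu-1)$. By Lemma 3,
$$1\le\mathbb E_P(dQ_K/dP)^2\le\exp(K\pi^2e^{3\delta g})\to1.$$
The number of completed plans dominates a binomial variable with mean $K\pi e^{-(1+2\delta)g}\ge K^{s'+\delta-o(1)}$. Chebyshev's inequality finishes the proof. $\square$

## 5 POWER UNDER THE ALTERNATIVE

**Cumulative signal.** Our main result gives the best possible constant.

**Theorem 5** (The $1+\sqrt2$ law). *Fix $\alpha$ and the weights $b_t$.*

*(a) There is a level-$\alpha$ test such that, under every alternative, almost surely on $\{\tau=\infty\}$,*
$$\limsup_{T\to\infty}S_T(h_u)/\phi_T\le1+\sqrt2\quad\text{for all }u\in(0,1).$$
*For every signal density $f$ and every $f$-mixture, the same test ensures that $\limsup_T\kappa\sum_{t\le T}b_t\epsilon_t/\phi_T\le1+\sqrt2$ almost surely on $\{\tau=\infty\}$.*

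*(b) For every signal density $f$ and every $\xi>0$, there is an $f$-mixture $Q\ll P$, within total variation distance $\xi$ of $P$, such that*
$$\limsup_{T\to\infty}\frac{\kappa\sum_{t\le T}b_t\epsilon_t}{\phi_T}\ge1+\sqrt2\quad\text{almost surely.}\tag{3}$$
*Moreover, every level-$\alpha$ test has power at most $\alpha+\xi$ against some nonrandomized $f$-mixture satisfying (3).*

**Sketch of proof.** Use blocks on which $V_T$ grows geometrically. Alarms in block $k$ at a height slightly above $\sqrt{2\log k}$ have summable null probabilities. The corresponding masking probabilities are square-summable, so they can serve as the weights of a linear test. If neither test rejects, only finitely many blocks are masked, and Lemma 2 bounds the signal in the rest. Part (b) repeats Lemma 4 on successive stretches of time. The Appendix gives the full proof.

**Consequences.** For $f=u^{-1}\mathbb 1_{(0,u]}$ we have $d_t(h_u)=\kappa\epsilon_t$. Taking $b_t=t^{-1/2}$ therefore gives the condition on $S(T)$ in the abstract, and shows that even its strict inequality is needed.

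Taking $b_t=1$ gives a sharp statement for each fixed Gaussian shift. The largest cumulative rate $\sum_{t\le T}\epsilon_t$ that can be hidden along an infinite sequence of times is asymptotic to
$$(1+\sqrt2)\sqrt{\frac{T\log\log T}{e^{\mu^2}-1}}.$$

*Remark 1.* Dependence on the past is essential. By the classical law of the iterated logarithm, a level-$\alpha$ test may reject when $\sum_{t\le T}b_th(p_t)>(\sqrt2+\delta)\phi_T$ for some sufficiently large $T$. If the densities $f_t$ are deterministic, so are the times at which $S_T(h)$ is large. At those times the noise is $O(\sqrt{V_T})=o(\phi_T)$ in probability. Hence the constant $\sqrt2$ suffices for such alternatives.

**Runs of signals.** Let $R_T$ be the length of the longest run of consecutive times $t\le T$ with $\epsilon_t=1$.

**Theorem 6** (Longest hidden run). *Let $f>0$ be a signal density. There is a level-$\alpha$ test, depending on $f$, such that under every $f$-mixture*
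$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac1{2\Gamma}\quad\text{almost surely on }\{\tau=\infty\}.$$
*For every $\xi>0$, some $f$-mixture $Q\ll P$ within total variation distance $\xi$ of $P$ has $\limsup_TR_T/\log T\ge1/(2\Gamma)$ almost surely.*

For a Gaussian shift, $\Lambda(\theta)=-\theta(1-\theta)\mu^2/2$, and the constant is $(1+\sqrt2)^2/\mu^2$.

**Sparse bursts.** Divide the first $Kn$ times into $K$ blocks of length $n=n_K$, where $n/\log K\to\infty$. For $r>0$, call a block $I$ *active* if
$$\kappa\sum_{t\in I}\epsilon_t\ge\sqrt{2rn\log K}.$$
This is the usual calibration: the standardized block signal is at least $\sqrt{2r\log K}$. Let $E_K$ be the event that at least $K^{1-\beta}$ blocks are active. The other blocks may also contain signal.

**Theorem 7** (Detection boundary). *Let $f$ be a signal density, let $1/2<\beta\le1$, and put $\rho(\beta)=(1+\sqrt2)^2(\beta-1/2)$.*

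*(a) There are level-$\alpha$ tests $\tau_K$, not depending on $(f,\beta,r)$, such that $\sup_QQ(E_K,\ \tau_K>Kn)\to0$ whenever $r>\rho(\beta)$. The supremum is over all $f$-mixtures.*

*(b) If $r<\rho(\beta)$, there are $f$-mixtures $Q_K$ with $Q_K(E_K)\to1$ whose total variation distance from $P$ tends to zero.*

The test in (a) counts alarms, sums all observations, and separately sums the observations that follow an alarm in the same block.

## 6 COMPARISON WITH HIGHER CRITICISM

Call a test *order-blind* if $\{\tau\le Kn\}$ is invariant under permutations within each block. This covers every procedure that first reduces each block to the p-value of a symmetric statistic, whether it then applies Higher Criticism, Berk–Jones or e-HC.

**Theorem 8** (Order-blind boundary). *Use the setting of Theorem 7.*

*(a) If $r>8(\beta-1/2)$, there are order-blind tests with levels tending to zero and $\sup_QQ(E_K,\ \tau_K>Kn)\to0$. These tests may depend on $(f,\beta,r)$.*

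*(b) If $r<8(\beta-1/2)$, there are $f$-mixtures with $Q_K(E_K)\to1$ under which every order-blind level-$\alpha$ test has $Q_K(\tau\le Kn)\le\alpha+o(1)$.*

Since $(1+\sqrt2)^2\approx5.83<8$, there is a gap at every $\beta\in(1/2,1]$. Inside it, the test of Theorem 7 succeeds while all order-blind tests are asymptotically powerless.

## 7 CONCLUSION AND FUTURE WORK

The $\log T$ requirement of [1] can be lowered to $(1+\sqrt2)\sqrt{\log T\log\log\log T}$, in the limsup sense, and the constant is best possible. Abandoned attempts also determine the longest hidden run and the boundary for sparse bursts.

Our results are first-order asymptotic, and the tests are not tuned for finite samples. We leave open an exact integral test refining Theorem 5, and the boundary when the block length stays fixed.

# APPENDIX

## A AUXILIARY FACTS

**Freedman's inequality [12].** If a martingale $W$ starts at zero, has increments bounded in absolute value by $b$, and has predictable quadratic variation at most $v$, then for $y>0$,
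$$\Pr\Big(\max_tW_t\ge y\Big)\le\exp\Big(-\frac{y^2}{2(v+by)}\Big).$$

**A counting inequality.** Let $\mathcal A_k$ be increasing $\sigma$-fields. Suppose events $D_k$ satisfy $Q(D_k\mid\mathcal A_k)\le z_k$, where $z_k$ is $\mathcal A_k$-measurable. Then
$$\mathbb E_Q\Big[\mathbb 1\Big\{\sum_kz_k\le C\Big\}\sum_k\mathbb 1_{D_k}\Big]\le\mathbb E_Q\sum_kz_k\mathbb 1\Big\{\sum_{i\le k}z_i\le C\Big\}\le C.\tag{4}$$
In particular, almost surely on $\{\sum_kz_k<\infty\}$, only finitely many $D_k$ occur.

**A countable family of scores.** Let $\mathcal H$ consist of the standardizations of nonconstant nonincreasing step functions with rational breakpoints and values. It contains $h_u$ for rational $u$. Approximation in $L^2$ gives, for every signal density,
$$\sup_{h\in\mathcal H}\int hf=\kappa.\tag{5}$$
Under an $f$-mixture, $d_t(h)=\epsilon_t\int hf$.

## B PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* For integers $j\ge0$, let $t_j$ be the first time that $X\le-j$, with $t_0$ the initial time. Suppose an alarm occurs when the running minimum lies in $(-j-1,-j]$. Then $t_j\le\zeta$ and $X_\zeta-X_{t_j}\ge x$. Kolmogorov's inequality gives $P(t_j<\infty)\le j^{-2}$ for $j\ge1$. Applying Freedman's inequality after each $t_j$,
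$$P(\zeta<\infty)\le\Big(1+\sum_{j\ge1}j^{-2}\Big)\exp\Big(-\frac{x^2}{2(1+B\bar cx)}\Big).$$
This proves the null bound.

Now put $w=x/\sqrt2$ and $W=X-A$, which is a $Q$-martingale. Eventually the increments of $A$ are at most $B\bar c\le1/2$. Let $\sigma$ be the first time that $A\ge1$, or the end of the block if there is none. Let $\sigma'$ be the first time that $A\ge x+w+5/2$, or $\infty$ if there is none. Define
$$D=\{\sigma'<\infty,\ W_{\sigma'}-W_\sigma\le-w\}.$$
This event is contained in $\{A_I\ge1\}=\{A_\sigma\ge1\}\in\mathcal G_\sigma$.

Up to time $\sigma'$ we have $A\le x+w+3$. By (1), the martingale $W$ stopped at $\sigma'$ therefore has predictable variation at most
$$1+2B\bar c(x+w+3)=1+o(1).$$
Its increments are bounded by $2B\bar c$. Freedman's inequality for $-W$, conditionally on $\mathcal G_\sigma$, proves property 1.

Finally, suppose $A_I\ge x+w+4$ and $D$ fails. Since $A_\sigma\le3/2$,
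$$X_{\sigma'}-X_\sigma\ge(x+w+1)-w=x+1.$$
Thus $\zeta\le\sigma'$, and $A_I-A_\zeta\ge A_I-A_{\sigma'}\ge1$. $\square$

*Proof of Lemma 3.*

**Step 1: cumulants.** Put $\Lambda_t(\vartheta)=\log\mathbb E_PL_t^\vartheta$. We claim that for each fixed $\vartheta\in(0,1)$, uniformly in $t\le n$,
$$\Lambda_t(\vartheta)=g_t\psi(\vartheta)+o(g),\tag{6}$$
where $\psi$ is smooth and some $\theta\in(0,1)$ satisfies
$$\psi(\theta)=-(2-\theta),\qquad\psi'(\theta)=1.\tag{7}$$
For full plans, take $\psi=\Lambda/\Gamma$ and use (2).

For weak plans, use the bound $|(1+z)^\vartheta-1-\vartheta z|\le Cz^2$ for $z\ge-1/2$. Dominated convergence gives
$$\log\int(1+\epsilon(f-1))^\vartheta=-\tfrac12\vartheta(1-\vartheta)\kappa^2\epsilon^2(1+o(1))\qquad(\epsilon\to0).$$
Hence (6) holds with $\psi(\vartheta)=-\vartheta(1-\vartheta)/(2\gamma)$, and (7) holds with $\theta=2-\sqrt2$.

**Step 2: second moment.** Orthogonality of martingale increments gives
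$$\mathbb E_PL_\nu^2=1+\sum_{t\le n}\kappa^2\bar\epsilon_t^{\,2}\,\mathbb E_P[L_{t-1}^2;\ t\le\nu].$$
On $\{t\le\nu\}$ we have $\log L_{t-1}\le g_{t-1}+\delta g$. Writing $L^2=L^{2-\theta}L^\theta$ and using (6) and (7),
$$\mathbb E_P[L_{t-1}^2;\ t\le\nu]\le e^{(2-\theta)(g_{t-1}+\delta g)+\Lambda_{t-1}(\theta)}\le e^{2\delta g+o(g)}.$$
Since $\sum_t\kappa^2\bar\epsilon_t^{\,2}=O(g)$ and $g\to\infty$, the first claim follows.

**Step 3: completion.** Let $\tilde P$ have density $L_n^\theta e^{-\Lambda_n(\theta)}$ with respect to $P$, and set
$$G=\Big\{\max_{t\le n}|\log L_t-g_t|\le\delta g\Big\}.$$
By (7), we can fix $z_0>0$ such that both choices $z=\pm z_0$ satisfy $\theta+z\in(0,1)$ and $|\psi(\theta+z)-\psi(\theta)-z|\le\delta z_0/2$. For each sign,
$$L_t^z\exp\{\Lambda_t(\theta)-\Lambda_t(\theta+z)\}$$
is a positive $\tilde P$-martingale with mean one. Outside $G$, one of the two exceeds $e^{\delta z_0g/2-o(g)}$. Ville's inequality gives $\tilde P(G)\to1$.

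On $G$ the plan is completed. The completion probability is therefore at least
$$\mathbb E_P[L_n;G]=e^{\Lambda_n(\theta)}\mathbb E_{\tilde P}[L_n^{1-\theta};G]\ge e^{-(2-\theta)g+(1-\theta)(1-\delta)g-o(g)}.$$
This is eventually at least $e^{-(1+2\delta)g}$. $\square$

## C PROOF OF THEOREM 5

**Step 1: the test.** Fix $h\in\mathcal H$, numbers $y>\sqrt2$ and $\Delta>1$, and an integer $m\ge1$. Let $T_k=\min\{T:V_T\ge\Delta^k\}$, so that $\Delta^k\le V_{T_k}\le\Delta^k+1$. For large $k$, define
$$I_k=(T_{k-m},T_k],\qquad c_t^{(k)}=\frac{b_t}{\sqrt{V_{T_k}-V_{T_{k-m}}}},\qquad x_k=y\sqrt{\log k}.$$
The largest weight in $I_k$ decays at least geometrically, so Lemma 2 applies with height $x_k$. Fix $s\in(1/2,y^2/4)$. For $k\ge k_0$, the null alarm probability is at most $k^{-2s}$, and the conditional masking probability is at most $k^{-s}\mathbb 1\{A_{I_k}\ge1\}$.

Combine two tests. The first rejects at any alarm in a block with $k\ge k_0$. Its level can be made as small as required by increasing $k_0$. The second is the linear test with $\lambda_t$ proportional to
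$$\sum_{k\ge k_0:\ t\in I_k}k^{-s}c_t^{(k)}.$$
These weights are square-summable, because $2s>1$ and each time lies in at most $m$ blocks.

**Step 2: consequences of not rejecting.** Almost surely on non-rejection, Lemma 1 gives $\sum_kk^{-s}A_{I_k}<\infty$. Hence $\sum_kk^{-s}\mathbb 1\{A_{I_k}\ge1\}<\infty$. Within each residue class modulo $m$ the blocks are disjoint and ordered, so (4) applies with $\mathcal A_k=\mathcal G_{\sigma_k}$. Only finitely many blocks are therefore masked.

There are no alarms, so Lemma 2 gives $A_{I_k}<(1+1/\sqrt2)x_k+4$ for all large $k$. That is,
$$S_{T_k}(h)-S_{T_{k-m}}(h)\le(1+o(1))(1+1/\sqrt2)\,y\sqrt{\Delta^k\log k}.$$
Sum this over $k,k-m,k-2m,\dots$. For $T_{k-1}<T\le T_k$, use $S_T(h)\le S_{T_k}(h)$ and $\phi_T\ge(1-o(1))\sqrt{\Delta^{k-1}\log k}$. We obtain
$$\limsup_T\frac{S_T(h)}{\phi_T}\le\frac{(1+1/\sqrt2)\,y\sqrt\Delta}{1-\Delta^{-m/2}}.$$

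**Step 3: adaptation.** Combine these tests over all $h\in\mathcal H$ and all $(y,\Delta,m)=(\sqrt2+1/j,\ 1+1/j,\ j^2)$, $j\ge1$. Letting $j\to\infty$ gives the bound $1+\sqrt2$ for every $h\in\mathcal H$. The statement for $f$-mixtures follows from (5).

For general thresholds, note that $v_t(u)=\int_0^u(f_t-1)$ is concave and vanishes at zero. Thus $v_t(u)\le(u/u')v_t(u')$ whenever $0<u'<u$. Letting rational $u'$ increase to $u$ proves (a).

**Step 4: the hard alternative.** Fix $s\in(0,1/2)$ and $\Delta>1$. Take the blocks above with $m=1$ and $K<k\le2K$. Give each the weak plan with $a^2=(s/\gamma)\log K$. A completed plan in block $k$ yields
$$\frac{\kappa\sum_{t\le T_k}b_t\epsilon_t}{\phi_{T_k}}\ge\frac{a\sqrt{V_{T_k}-V_{T_{k-1}}}}{\phi_{T_k}}=\sqrt{\frac{s(1-1/\Delta)}{\gamma}}+o(1),\tag{8}$$
uniformly in $k$ as $K\to\infty$.

Run this construction in independent stages $j=1,2,\dots$, with $s_j\uparrow1/2$ and $\Delta_j\uparrow\infty$, and with no signal between stages. By Lemma 4 with $s'=0$, we can choose $K_j$ so large that:

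- stage $j$ starts after stage $j-1$ ends, and the error in (8) is at most $1/j$;
- its density has second moment at most $(1+\xi^2)^{2^{-j}}$;
- it completes a plan with probability at least $1-2^{-j}$.

The density martingale of the whole stream has second moment at most $1+\xi^2$. Hence $Q\ll P$, and the total variation distance is at most $\xi$. By the Borel–Cantelli lemma, all but finitely many stages complete a plan. Since $1/(2\gamma)=(1+\sqrt2)^2$, (8) implies (3).

Finally, fix a level-$\alpha$ test and condition on all the coin flips. Almost every outcome gives a nonrandomized $f$-mixture satisfying (3). The average power over these outcomes is at most $\alpha+\xi$, so one of them has power at most $\alpha+\xi$. $\square$

## D PROOF OF THEOREM 6

**Upper bound.** Take $\theta$ as in (2). Fix $s>1/2$, and for $t\ge2$ put
$$n_t=\lceil(s/\Gamma)\log t\rceil,\qquad L^{(t)}=\prod_{i=t+1}^{t+n_t}f(p_i).$$
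Markov's inequality and (2) give
$$P(L^{(t)}>e^{\Gamma n_t})\le e^{n_t(\Lambda(\theta)-\theta\Gamma)}=e^{-2\Gamma n_t}\le t^{-2s}.$$
Reject when this event is observed for some $t\ge t_0$, with $t_0$ large enough for the required level. Combine this with the linear test that has $\lambda_t\propto t^{-s}$ and a score with $\int hf>0$.

Let $D_t=\{\epsilon_t=\dots=\epsilon_{t+n_t}=1,\ L^{(t)}\le e^{\Gamma n_t}\}$. Then
$$\mathbb 1_{D_t}\le\epsilon_t\,e^{(1-\theta)\Gamma n_t}\prod_{i=t+1}^{t+n_t}\mathbb 1\{\epsilon_i=1\}f(p_i)^{\theta-1}.$$
Given $\mathcal G_{i-1}$, the $i$th factor has mean at most $e^{\Lambda(\theta)}$. By (2),
$$Q(D_t\mid\mathcal G_t)\le\epsilon_te^{-\Gamma n_t}\le\epsilon_tt^{-s}.$$
On non-rejection the right side is summable by Lemma 1, so only finitely many $D_t$ occur by (4). Consequently there is a finite random $t_1$ such that no $t\ge t_1$ has $\epsilon_t=\dots=\epsilon_{t+n_t}=1$. Thus $R_T\le t_1+n_T$ for large $T$. Combine the tests over a sequence $s\downarrow1/2$.

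**Lower bound.** Fix $s\in(0,1/2)$. Starting after time $K$, place $K$ consecutive full plans of length $n=\lfloor(s/\Gamma)\log K\rfloor$. If one is completed, then $R_T/\log T\ge s/\Gamma-o(1)$ at $T=K+Kn$. Lemma 4 applies with $s'=0$. Concatenating stages with $s_j\uparrow1/2$, exactly as in Step 4 of Appendix C, proves the claim. $\square$

## E PROOF OF THEOREM 7

Throughout, $c_t=n^{-1/2}$.

**Lower bound.** Use weak plans with $a^2=2r\log K$. A completed plan makes its block active. The height is $s\log K$ with $s=2\gamma r<\beta-1/2$. Apply Lemma 4 with $s'=1-\beta$.

**The test.** Allocate a level $3\alpha'>0$ to each pair of a score $h\in\mathcal H$ and a rational $s>0$. The allocations do not depend on $K$ and sum to $\alpha$. Use alarms at height $x=2\sqrt{s\log K}$. Let $q$ be the null alarm probability of a block, and put $J=\lfloor Kq/\alpha'\rfloor$. Lemma 2 gives $J\le K^{1-2s+o(1)}$. On the first $Kn$ observations, combine three tests of level $\alpha'$.

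1. Run the linear test with $\lambda_t=(Kn)^{-1/2}$.
2. Reject if more than $J$ blocks raise an alarm. The level follows from Markov's inequality.
3. If $J\ge1$, run the linear test with $\lambda_t=(Jn)^{-1/2}$ at times strictly after the alarm in each of the first $J$ alarmed blocks, and $\lambda_t=0$ elsewhere.

**Power.** Let $r>\rho(\beta)$. By (5), we can choose a pair with
$$s>\beta-\tfrac12,\qquad(2+\sqrt2)\sqrt s<\frac{\sqrt{2r}}\kappa\int hf.$$
For large $K$, every active block then has $A_I\ge(1+1/\sqrt2)x+4$. Fix $0<\delta<s-\beta+1/2$. We work on the event that $E_K$ holds and no test rejects. Each exception below has probability $o(1)$, uniformly in $Q$.

By Lemma 1 for the first test, $\sum_IA_I\le K^{1/2+\delta}$ outside an exception. The conditional masking bounds of Lemma 2 then sum to at most $K^{1/2+\delta-s+o(1)}=o(K^{1-\beta})$. By (4) and Markov's inequality, fewer than $K^{1-\beta}/2$ blocks are masked, outside a second exception.

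More than $K^{1-\beta}/2$ blocks therefore raise an alarm and have $A_I-A_\zeta\ge1$. The second test has not rejected, so $J\ge1$ and all these blocks enter the third test. For that test,
$$\sum_t\lambda_td_t\ge\frac{K^{1-\beta}}{2\sqrt J}\ge K^{s-\beta+1/2-o(1)}\to\infty.$$
By Lemma 1, the remaining event also has probability $o(1)$. $\square$

## F PROOF OF THEOREM 8

### UPPER BOUND

Choose $s\in(2\beta-1,r/4)$. By (5), choose $h$ and $\delta\in(0,1)$ with
$$(1-\delta)\frac{\sqrt{2r}}\kappa\int hf-\delta>2\sqrt{2s}.$$
For the $k$th block $I_k$, let $Y_k=n^{-1/2}\sum_{t\in I_k}h(p_t)$. For integers $|j|\le\log K$, put $N_j=\#\{k:Y_k\ge j\}$ and $q_j=P(Y_1\ge j)$. Reject at time $Kn$ if, for some such $j$,
$$N_j-Kq_j>(\log K)\sqrt{Kq_j(1-q_j)}.$$
This Higher Criticism test is order-blind. Its level is $O(1/\log K)$ by Chebyshev's inequality.

Under $Q$, the variables $U_t=\int_0^{p_t}f_t$ are independent uniforms with $U_t\ge p_t$. Define $Y_k^0$ and $N_j^0$ using $U_t$ in place of $p_t$. The terms $\Delta_t=(h(p_t)-h(U_t))/\sqrt n$ lie in $[0,2B/\sqrt n]$ and have conditional mean $d_t/\sqrt n$. For $z=\delta\sqrt n/B$ we have $e^{-z\Delta_t}\le1-(1-\delta)z\Delta_t$. Successive conditioning gives
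$$\mathbb E_Q\exp\big\{z[(1-\delta)A_{I_k}-(Y_k-Y_k^0)]\big\}\le1,$$
and hence
$$Q\big(Y_k-Y_k^0\le(1-\delta)A_{I_k}-\delta\sqrt{\log K}\big)\le e^{-\delta^2\sqrt{n\log K}/B}=o(1/K).$$

Put $x=\sqrt{2s\log K}$. By this bound and the inequalities of Freedman and Chebyshev, the following hold with probability $1-o(1)$, uniformly in $Q$:

- every active block has $Y_k-Y_k^0\ge2x+2$;
- every block has $|Y_k^0|\le2\sqrt{\log K}$;
- $N_j^0-Kq_j\ge-(\log K)\sqrt{Kq_j(1-q_j)}$ for all $|j|\le\log K$.

For each active block, the interval $(Y_k^0,Y_k^0+2x+2]$ then contains an integer $j$ with $x\le|j|\le\log K$. Also $Y_k\ge Y_k^0$ in every block. On $E_K$, some such $j$ therefore has
$$N_j-N_j^0\ge\frac{K^{1-\beta}}{2\log K+1}.$$
For this $j$, Freedman's inequality gives $q_j(1-q_j)\le K^{-s+o(1)}$. Since $(1-s)/2<1-\beta$, the test rejects for large $K$.

### LOWER BOUND

**Step 1: the alternative.** Put $a=\sqrt{2r\log K}$ and $y=(f-1)/\kappa$. The function $y$ has mean zero and variance one, and is bounded below. Fix a small $\delta>0$. Call the last $m=\lfloor\delta n\rfloor$ times of each block *late* and the others *early*. Let
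$$G=\Big\{n^{-1/2}\sum_{t\text{ early}}y(p_t)\le-a/2\Big\}.$$
Select each block independently with probability $\pi=K^{-1/2+r/8-2r\delta}$, which is below one because $r<4$. If a block is selected and $G$ occurs, use $\kappa\epsilon_t=a\sqrt n/m$ at its late times. Use no other signal. These rates tend to zero and make the block active.

The density of a block is $1+\pi\mathbb 1_G(L-1)$, where
$$L=\prod_{t\text{ late}}\big(1+a\sqrt n\,y(p_t)/m\big).$$
Let $\Pi$ denote averaging over permutations of the block, an orthogonal projection in $L^2(P)$. Since $\Pi$ preserves nonnegativity, the unordered block has chi-square divergence from the null at most
$$\pi^2\big(\|\Pi(\mathbb 1_GL)\|_2^2+P(G)\big).\tag{9}$$

**Step 2: the symmetrized density.** As $\eta\uparrow0$, dominated convergence gives
$$\int e^{\eta y}=1+\eta^2/2+o(\eta^2),\qquad\int ye^{\eta y}=\eta+o(\eta).\tag{10}$$
Chernoff's bound then gives $P(G)\le e^{-a^2/8+o(a^2)}$.

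At early times put $\eta_t=-3a/(4\sqrt n)$ and $\ell_t=e^{\eta_ty}/\int e^{\eta_ty}$. At late times put $\eta_t=a\sqrt n/m$ and $\ell_t=1+\eta_ty$. On $G$ we have $\sum_{t\text{ early}}\eta_ty(p_t)\ge3a^2/8$. By (10), the product of the early normalizing constants is at most $e^{9a^2/32+o(a^2)}$. Hence
$$\mathbb 1_GL\le e^{-3a^2/32+o(a^2)}\prod_t\ell_t(p_t).$$
Also by (10), $\int\ell_t\ell_i\le\exp\{\eta_t\eta_i+o(a^2/n)\}$ for all $t,i$. For a uniformly random permutation $\varpi$, it follows that
$$\|\Pi(\mathbb 1_GL)\|_2^2\le e^{-3a^2/16+o(a^2)}\,\mathbb E\exp\Big(\sum_t\eta_t\eta_{\varpi(t)}\Big).$$

Let $N$ count the late times that $\varpi$ sends to late times. Then
$$\sum_t\eta_t\eta_{\varpi(t)}=\frac1n\Big(\sum_t\eta_t\Big)^2+z(N-\mathbb EN),\qquad z=(\eta_{\rm late}-\eta_{\rm early})^2=O(a^2/n).$$
The first term equals $a^2(1+3\delta)^2/16+o(a^2)$, and $(1+3\delta)^2/16\le1/16+\delta$. Hoeffding's bound for sampling without replacement [14] gives
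$$\mathbb Ee^{z(N-\mathbb EN)}\le e^{z^2m/8}=e^{o(a^2)},$$
because $a^2=o(n)$. Therefore $\|\Pi(\mathbb 1_GL)\|_2^2\le e^{-a^2/8+\delta a^2+o(a^2)}$.

Expression (9) is thus at most $K^{-1-2r\delta+o(1)}$. The blocks are independent, so the joint law of the $K$ unordered blocks tends to the null in total variation.

**Step 3: enough blocks are active.** We use the grouping argument of [9]. Let $v=a/(2\sqrt{1-m/n})$ and fix $M>0$. Split the early times into $j=\lceil v^2/M^2\rceil$ groups of nearly equal size. These sizes tend to infinity. For large $K$, the event $G$ occurs if every standardized group sum is at most $-M-1$. By the central limit theorem,
$$P(G)\ge(\Phi(-M-1)-o(1))^j,$$
where $\Phi$ is the standard normal distribution function. Letting $K\to\infty$ and then $M\to\infty$ yields
$$P(G)\ge e^{-(1+o(1))v^2/2}=K^{-r/(4(1-\delta))-o(1)}.$$

The number of active blocks is binomial with mean
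$$K\pi P(G)\ge K^{1/2+r/8-2r\delta-r/(4(1-\delta))-o(1)}.$$
As $\delta\to0$, the leading exponent tends to $1/2-r/8>1-\beta$. For a sufficiently small fixed $\delta$, Chebyshev's inequality gives $Q_K(E_K)\to1$. $\square$
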